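# Barrier Policies and Infinitely Many Dividend Bands in Regime-Switching Risk Control with an Exponential Marginal Yield

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Yin and Zhu computed dividend and cheap reinsurance policies for regime-switching diffusions and observed one dividend barrier in each regime. We determine how far this observation extends for the marginal yield $e^{-\lambda x}$, $\lambda\ge0$, with surplus-independent coefficients and proportional or excess-of-loss reinsurance. Each claim law has an explicit index. If no two regimes have indices of strictly opposite signs, every regime has a single finite barrier, whatever the claim and switching rates. Conversely, any two laws with indices of strictly opposite signs can be placed in an irreducible five-regime model in which one regime has infinitely many periodically spaced dividend bands. All drifts in that model are positive. Every optimal stationary policy of its approximating Markov chain, with mesh $h$ and truncation level $B$, has at least order $\min\{B,\log(1/h)\}$ bands.

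**Key Words.** Singular control, dividend policy, band strategy, marginal yield, reinsurance, regime switching, Markov chain approximation.

## 1 Introduction

Since de Finetti (1957), the standard dividend policy has been to pay out all surplus above a barrier. In diffusion models it remains optimal under proportional reinsurance (Højgaard and Taksar, 1999) and excess-of-loss reinsurance (Asmussen, Højgaard and Taksar, 2000). With jumps, several bands may be needed. Azcue and Muler (2005) gave an example with two, and Albrecher and Garcia Flores (2023) computed one with four.

For regime-switching Brownian motion without reinsurance, Jiang and Pistorius (2012) proved that barriers are optimal when all drifts are positive; see also Sotomayor and Cadenillas (2011). They also showed that a negative drift in one of two regimes can add a liquidation interval. State-dependent marginal yields were studied by Alvarez (2000) and, with switching, by Song, Stockbridge and Zhu (2011). Junca, Moreno-Franco and Pérez (2023) obtained multibarrier policies for Brownian motion, where the extra barriers come from the shape of the yield.

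Jin, Yin and Zhu (2012) combined switching, reinsurance and a nonincreasing marginal yield, and developed a Markov chain approximation. Their experiments have two regimes and a constant or exponential yield. From them they conclude that one free boundary in each regime separates regular from singular control. If this held generally, the dividend policy would be described by one number per regime.

For these yields we find exactly which families of claim laws guarantee that conclusion.

- If the indices (2.3) do not take both signs, each regime has one finite barrier (Theorem 3.2). This covers all four examples of Jin, Yin and Zhu, with any number of regimes.
- Any two laws with indices of opposite signs give a five-regime model with **infinitely many bands** (Theorem 4.2). Such pairs exist as soon as $\lambda>0$ and the proportional retention has a positive lower bound.
- In that model, the approximating chain needs a number of bands logarithmic in the reciprocal of the accuracy. We find the exact leading constant (Theorem 5.1).

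The first result adapts the concavity-preserving iteration of Jiang and Pistorius. The second is the main contribution. We know of no earlier example with infinitely many bands for a regime-switching diffusion with constant coefficients. Each of its five regimes, taken alone, has a single barrier.

Section 2 sets up the problem. Sections 3 and 4 treat the two cases, Section 5 turns to the numerical algorithm, and Section 6 discusses limitations. An appendix proves a one-regime lemma.

## 2 Formulation

Fix a discount rate $r>0$, a number $\lambda\ge0$, and a retention set $U=[u_0,u_1]\subset[0,\infty)$ with $u_1>0$. Fix also a treaty, under which the retained part of a claim $Y$ is $Y^u=uY$ or $Y^u=Y\wedge u$. A *claim law* is the law of a variable $Y>0$ with $EY^2<\infty$. Put
$$\mu(u)=EY^u,\qquad a(u)=\tfrac12E(Y^u)^2,\qquad c(x)=e^{-\lambda x},\qquad C(x)=\int_0^xc(s)\,ds.$$

A *model* consists of a finite Markov chain $\alpha$ with constant generator $Q=(q_{\ell j})$, together with a claim law and a claim rate $\beta_\ell>0$ for each regime $\ell$. With $W$ an independent Brownian motion, the surplus satisfies
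$$dX=\beta_\alpha\mu_\alpha(u)\,dt+\sqrt{2\beta_\alpha a_\alpha(u)}\,dW-dZ,\qquad X(0^-)=x. \tag{2.1}$$
A policy $\pi=(u,Z)$ is admissible if $u$ is progressively measurable and $U$-valued, $Z$ is adapted, càdlàg and nondecreasing with $Z(0^-)=0$, and $X\ge0$ up to $\tau=\inf\{t:X(t)\le0\}$. The payoff and value function are
$$J_\ell(x,\pi)=E_{x,\ell}\int_{[0,\tau]}e^{-rt}c(X(t^-))\,dZ(t),\qquad V_\ell(x)=\sup_\pi J_\ell(x,\pi). \tag{2.2}$$
Up to a constant factor, the cases $\lambda=0$ and $\lambda>0$ are the two payoffs tested by Jin, Yin and Zhu.

Paying out the surplus rapidly in small amounts earns $C(x)$ in the limit. A *band* of regime $\ell$ is a maximal interval of positive length on which $V_\ell-C$ is constant. The *index* of a claim law is
$$m=\max_{u\in U}\{\mu(u)-\lambda a(u)\}. \tag{2.3}$$
Its sign is that of the largest drift that $C(X)$ can have. If $\lambda=0$, every index is positive. The same holds if $u_0=0$, because $a(u)/\mu(u)\to0$ as $u\downarrow0$.

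Write $H[v]=\max_{u\in U}\{\mu(u)v'+a(u)v''\}$. Set $\varrho=EY/EY^2$ for the proportional treaty and $\varrho=1$ for excess of loss. Differentiation in $u$ shows that, where $v'>0\ge v''$,
$$\text{the point of }U\text{ nearest to }\varrho v'/|v''|\in(0,\infty]\text{ attains }H[v]. \tag{2.4}$$

For $v=(v_\ell)$ define
$$S_\ell^uv=\beta_\ell\{\mu_\ell(u)v_\ell'+a_\ell(u)v_\ell''\}+\sum_jq_{\ell j}v_j-rv_\ell .$$
Let $q_\ell=-q_{\ell\ell}$, $\rho_\ell=\beta_\ell/(r+q_\ell)$, and $\theta_{\ell j}=q_{\ell j}/(r+q_\ell)$ for $j\ne\ell$, with $\theta_{\ell\ell}=0$. Then
$$\frac{\max_uS^u_\ell v}{r+q_\ell}=\rho_\ell H_\ell[v_\ell]-v_\ell+\sum_j\theta_{\ell j}v_j. \tag{2.5}$$
Conversely, any $\rho_\ell>0$ and $\theta_{\ell j}\ge0$ with zero diagonal and row sums below one come from a model: take $r+q_\ell=r/(1-\sum_j\theta_{\ell j})$. Below, $K$ denotes a constant that may change between occurrences.

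**Lemma 2.1.** *Let $u_0>0$. Suppose that $v_\ell(0)=0$, that $v_\ell'$ is bounded and Lipschitz, and that $v_\ell'\ge c$. Put $D_\ell=\{v_\ell'=c\}$. Assume that $\max_uS_\ell^uv\le0$ a.e., and that $S_\ell^{u_\ell^*(x)}v(x)=0$ a.e. outside $D_\ell$ for Lipschitz $U$-valued functions $u^*_\ell$. Then $v=V$.*

*Moreover, let $\pi_M$ use retention $u^*_\alpha(X)$ and pay at rate $M$ when $X\in D_\alpha$. Then $J_\ell(x,\pi_M)\to V_\ell(x)$ as $M\to\infty$.*

**Proof.** Itô's formula holds for functions with an absolutely continuous derivative (Protter, 2005, Theorem IV.71). By nondegeneracy, $X$ spends no time in a Lebesgue null set. A lump payment lowers every $v_j$ by at least $c(X(t^-))\Delta Z(t)$, so payments at switching times cause no difficulty. Since $X$ is bounded above by the surplus without dividends, the terminal term vanishes in the limit. We obtain
$$J_\ell(x,\pi)\le v_\ell(x)+E\int_0^\tau e^{-rt}S^{u(t)}_{\alpha(t)}v(X(t))\,dt. \tag{2.6}$$
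Hence $V\le v$.

A scalar equation with bounded measurable drift and a bounded, Lipschitz, nondegenerate diffusion coefficient has a strong solution (Zvonkin, 1974). Applied between switches, this defines $\pi_M$, for which (2.6) is an equality. As $|S^u_\ell v|\le K(1+x)$,
$$v_\ell(x)-J_\ell(x,\pi_M)\le\frac KM\,E\int_0^\tau e^{-rt}(1+X)\,dZ .$$
Itô's formula for $e^{-rt}(1+X)^2$ bounds the last expectation uniformly in $M$. $\Box$

## 3 Models with a Single Barrier

The following lemma concerns one claim law. Its proof is in the appendix.

**Lemma 3.1.** *Let $u_0>0$, $m\ge0$ and $\rho>0$. Let $g\in C^1[0,\infty)$ with $g(0)=0$. Suppose that $\tilde w=g'/c$ is nonincreasing and eventually equal to a constant in $[0,1)$.*

*Then there are $b\in[0,\infty)$ and $v\in C^2[0,\infty)$, with $v(0)=0$ and $v''$ Lipschitz, such that $w=v'/c$ is nonincreasing, $\{w=1\}=[b,\infty)$, and*
$$\rho H[v]-v+g\le0,\quad\text{with equality on }[0,b]. \tag{3.1}$$
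*In addition,*
$$-\rho\,a(u_1)\,w'(x)\ge C(1)\,[w(x+1)-\tilde w(x)],\qquad 0\le x\le b-1. \tag{3.2}$$

**Theorem 3.2.** *Suppose that the indices of a model are all nonnegative or all nonpositive. Then each $V_\ell$ is concave on $(0,\infty)$. There is $b_\ell\in[0,\infty)$ such that $V_\ell-C$ is strictly increasing on $(0,b_\ell)$ and constant on $(b_\ell,\infty)$.*

**Proof.** We have
$$\max_uS_\ell^uC=\beta_\ell m_\ell c-rC. \tag{3.3}$$
If all $m_\ell\le0$, then $u_0>0$, and Lemma 2.1 gives $V_\ell=C$. So assume that all $m_\ell\ge0$.

Let $\mathcal C$ be the class of functions $v$ on $(0,\infty)$ for which $v-C$ is a nondecreasing concave function of $C$. Its members are concave in $x$, and it is closed under finite pointwise limits.

*Step 1: $V_\ell\in\mathcal C$ when $u_0>0$.* Put $v_\ell^0=C$. Obtain $v_\ell^n\in\mathcal C$ from Lemma 3.1 with $\rho=\rho_\ell$ and $g=\sum_j\theta_{\ell j}v_j^{n-1}$. By (2.4), the maximizing retention is Lipschitz in $x$.

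Let $N(t)$ count the switches, and apply the proof of Lemma 2.1 to $v^{(n-N(t))^+}_{\alpha(t)}(X(t))$. Before the $n$th switch, at time $\sigma_n$, its hypotheses hold by (3.1). Afterwards the payment set is $[0,\infty)$, and by (3.3) the generator term in (2.6) is at most $\max_j\beta_jm_j$. With $\bar\theta=\max_j q_j/(r+q_j)<1$ we have $Ee^{-r\sigma_n}\le\bar\theta^n$. Therefore
$$v_\ell^n\le V_\ell\le v_\ell^n+r^{-1}\bar\theta^n\max_j\beta_jm_j, \tag{3.4}$$
and $V_\ell\in\mathcal C$.

*Step 2: $V_\ell\in\mathcal C$ when $u_0=0$.* For small $\varepsilon$, the retention set $[\varepsilon,u_1]$ gives positive indices. As $\varepsilon\downarrow0$ its values increase to some $\tilde V_\ell\le V_\ell$. They are bounded by (3.4) with $n=0$, so $\tilde V_\ell\in\mathcal C$.

Given a policy $(u,Z)$ from $x$, use $(u\vee\varepsilon,Z)$ from $x+\delta$. Stop paying after the original ruin time, or once the difference of the two surpluses leaves $(0,2\delta)$. The latter time tends to infinity in probability as $\varepsilon\downarrow0$. Fatou's lemma gives $\tilde V_\ell(x+\delta)\ge e^{-2\lambda\delta}V_\ell(x)$. Since $\tilde V_\ell$ is continuous on $(0,\infty)$, we get $\tilde V=V$.

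*Step 3: the barriers are finite.* Let $w_\ell\ge1$ be the right derivative of $V_\ell$ with respect to $C$. Put $b_\ell=\inf\{x:w_\ell(x)=1\}$ and $\bar w=\max_jw_j(\infty)$. Suppose that $w_\ell(\infty)=\bar w$ and $b_\ell=\infty$.

By Steps 1 and 2, $V_\ell$ is a limit of functions from Lemma 3.1 whose sources tend to $\sum_j\theta_{\ell j}V_j$. Their barriers tend to infinity. By concavity, the derivatives converge outside a countable set. Integrating (3.2) and passing to the limit gives, for almost all $x_0<x_1$,
$$\rho_\ell a_\ell(u_1)\,w_\ell(x_0)\ge C(1)(x_1-x_0)\Big[\bar w-\bar\theta\max_jw_j(x_0)\Big].$$
The bracket is positive for large $x_0$, so letting $x_1\to\infty$ gives a contradiction.

Thus $b_\ell<\infty$ whenever $w_\ell(\infty)=\bar w$. This forces $\bar w=1$, and then the conclusion applies to every regime. $\Box$

In particular, the theorem applies if $\lambda=0$, if $0\in U$, or if all regimes share one claim law.

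## 4 Models with Infinitely Many Bands

Three regimes visited cyclically give the value function a damped oscillation in $x$. A more slowly decaying real exponential would normally hide it. We choose the rates so that this exponential is absent, and so that another regime is indifferent, to leading order, between paying and waiting. The oscillation then decides between the two.

### 4.1 A Self-Similar Variational Inequality

For $\nu\in(0,1)$ write $\mathcal Lv=v''+\nu v'$.

**Lemma 4.1.** *Let $z=\gamma+i\omega$ with $\omega\ne0$ and $\gamma>\nu$, and let $0<k<\gamma(\gamma-\nu)$. Put $T=2\pi/|\omega|$, and let $F$ be a translate of $\operatorname{Re}e^{-zx}$. There is a function $\psi$ on $\mathbb R$ such that $\psi'$ is locally Lipschitz, $e^{\gamma x}\psi$ is $T$-periodic, and*
$$\max\{k^{-1}\mathcal L\psi-\psi+F,\ -\psi'\}=0\quad\text{a.e.} \tag{4.1}$$
*The set $\{\psi'=0\}$ consists of the translates, by multiples of $T$, of one closed interval of length in $(0,T)$. At some interior point of that interval, $F<\psi$.*

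**Proof.** Consider the continuous functions $\psi$ with $e^{\gamma x}\psi$ of period $T$, under the norm $\sup e^{\gamma x}|\psi|$. Using Skorokhod's reflection formula backwards in $x$, define
$$I(x)=\int_0^xe^{\nu s}(F-\psi)(s)\,ds,\qquad p(x)=ke^{-\nu x}\Big[\sup_{s\ge x}I(s)-I(x)\Big].$$
The map $\psi\mapsto-\int_x^\infty p$ preserves this space and has Lipschitz constant at most $k/[\gamma(\gamma-\nu)]<1$. Let $\psi$ be its fixed point, so that $\psi'=p\ge0$.

On $\{p>0\}$ the supremum is locally constant, so $p'+\nu p=k(\psi-F)$. Where $p=0$ we have $I'\le0$, that is, $F\le\psi$. Also $p'=0$ a.e. on that set. This proves (4.1).

Since $F$ takes positive values, $p\not\equiv0$. Periodicity then gives $\psi<0$ everywhere.

The set $\{p=0,\ F<\psi\}$ has positive measure. Otherwise $\mathcal L\psi=k(\psi-F)$ on $\mathbb R$. The homogeneous solutions are spanned by two real exponentials other than $e^{-\gamma x}$, so periodicity would force $\psi=\operatorname{Re}(\xi e^{-zx})$ for some $\xi\in\mathbb C$. This contradicts $\psi<0$. In particular, all components of $\{p>0\}$ are bounded.

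At the right endpoint of a component, the $C^2$ function $I$ has a local maximum and $p=0$. Hence $F=\psi<0$ and $F'\le0$ there. The set $\{F<0,\ F'\le0\}$ has one interval per period, and $F-\psi$ is strictly decreasing on it. So $\{p>0\}$ has exactly one component per period. The remaining assertions follow. $\Box$

### 4.2 The Five-Regime Model

**Theorem 4.2.** *Let two claim laws have indices $m_-<0<m_+$. There is an irreducible model, with the first law in regimes $0,1,2,3$ and the second in regime $4$, whose value function satisfies the hypotheses of Lemma 2.1 with*
$$D_0=[0,d]\cup\bigcup_{n\ge1}[d+nT-T_1,\ d+nT],\qquad D_1=D_2=D_3=\emptyset,\qquad D_4=[b,\infty).$$
*Here $0<T_1<T$ and $0<b<d<b+T$. For some $\gamma>\lambda$, the functions $e^{\gamma x}(V_0'-c)$ and $e^{\gamma x}\max_uS_0^uV$ are $T$-periodic on $[b,\infty)$. The period $T$ can be made arbitrarily small while $b$ stays fixed.*

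**Proof.** Since $m_-<0$, both $\lambda$ and $u_0$ are positive. Change the monetary unit so that $\lambda=1$. Then $\nu=\mu_-(u_0)/a_-(u_0)$ lies in $(0,1)$. For both treaties $\nu\ge2\varrho_-/u_0$, so (2.4) gives
$$H_-[v]=a_-(u_0)\,\mathcal Lv\qquad\text{wherever } v'>0\text{ and } v''\le-\tfrac\nu2v', \tag{4.2}$$
with maximizer $u_0$. We construct the functions $v_\ell$ together with the parameters in (2.5). All unspecified $\theta_{\ell j}$ are zero.

*Step 1: regime 4.* Put $\theta_{40}=1/2$. Let $v_4$, $w$ and $b$ come from Lemma 3.1 for the second law, with $g=C/2$ and $\rho=\rho_4$.

We claim that $\Lambda:=v_4(\infty)>2$ for large $\rho_4$. If $\Lambda\le2$, evaluate (3.1) at a retention attaining $m_+$ to get
$$-a_+(u_1)\,w'(x)\ge m_+-2e^x/\rho_4 .$$
The right side is at least $m_+/2$ for $x\le\log(\rho_4m_+/4)$. For large $\rho_4$ this makes $w(1)$ so large that $\Lambda\ge C(1)w(1)>2$, a contradiction.

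Fix such a $\rho_4$. Then $b>0$, and
$$v_4=\Lambda-e^{-x}-R(x),\qquad R(x)=\int_x^\infty(w(s)-1)e^{-s}\,ds .$$
The function $R$ is nonincreasing, positive on $[0,b)$, and zero on $[b,\infty)$. Since $w$ is nonincreasing, $v_4\ge\Lambda C$ and $\mathcal Lv_4\le0$.

*Step 2: removing the real exponential.* For $\operatorname{Re}k>1-\nu$, let $z_k=\nu/2+\sqrt{\nu^2/4+k}$, with the principal root. Then $z_k(z_k-\nu)=k$. Taking real parts gives
$$\operatorname{Re}z_k\,(\operatorname{Re}z_k-\nu)\ge\operatorname{Re}k, \tag{4.3}$$
and so $\operatorname{Re}z_k>1$. Define
$$P_k=\frac k{k-1+\nu},\qquad R_k(x)=k\int_0^b\frac{e^{z_ks}-e^{(\nu-z_k)s}}{2z_k-\nu}\,R(x+s)\,ds,$$
$$\Delta(k)=\Lambda-P_k+R_k(0),\qquad \Phi_k=\Lambda-P_ke^{-x}+R_k-\Delta(k)e^{-z_kx}.$$
Variation of constants gives $(\mathcal L-k)R_k=kR$. Hence
$$\mathcal L\Phi_k=k(\Phi_k-v_4),\qquad\Phi_k(0)=0,\qquad|\Phi_k'|+|\Phi_k''|=O(e^{-x}). \tag{4.4}$$

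Let $k_*>1-\nu$ solve $P_{k_*}=\Lambda$. The function $\Delta$ is analytic and is real for real $k$. It tends to $-\infty$ as $k\downarrow1-\nu$, while $\Delta(k_*)=R_{k_*}(0)>0$. Choose $k_0\in(1-\nu,k_*)$ with $\Delta(k_0)=0$, and put $\Phi=\Phi_{k_0}$ and $\kappa=2/\Lambda<1$. We claim that
$$0\le R_{k_0}\le KR,\qquad\Phi''\le-\nu\Phi',\qquad\inf_{x\ge0}\kappa e^x\Phi'(x)>1. \tag{4.5}$$

The first assertion holds because the kernel defining $R_{k_0}$ is nonnegative and $R$ is nonincreasing.

For the second, $(\mathcal L-k_0)(\Phi-v_4)=-\mathcal Lv_4\ge0$, and $\Phi-v_4$ vanishes at $0$ and at infinity. The maximum principle gives $\Phi\le v_4$, so $\mathcal L\Phi\le0$.

For the third, $e^xR'=1-w$ is nondecreasing, and hence so is $e^x\Phi'=P_{k_0}+e^xR_{k_0}'$. It suffices to estimate $\Phi'(0)$. Integrating the equation in (4.4) against $e^{(\nu-z_{k_0})x}$ and using $v_4\ge\Lambda C$, we find
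$$\Phi'(0)=k_0\int_0^\infty e^{(\nu-z_{k_0})x}v_4(x)\,dx\ge\frac{\Lambda z_{k_0}}{z_{k_0}+1-\nu}>\frac\Lambda2 .$$

*Step 3: choosing the oscillation.* Put $\mathrm e_j=e^{2\pi ij/3}$ and $k_1=k_0+\zeta(1-\mathrm e_1)$. The zeros of $\Delta$ are isolated, so there are arbitrarily large $\zeta>0$ with $\operatorname{Re}k_1>2k_*$ and $\Delta(k_1)\ne0$. Fix one, and write $z=z_{k_1}=\gamma+i\omega$. Then $\omega\ne0$, and $T=2\pi/|\omega|\to0$ as $\zeta\to\infty$.

For real $k>k_*$, consider the nonsingular system
$$\Lambda(\kappa\theta+\theta')=1,\qquad\kappa P_{k_0}\theta+\theta'=1/P_k. \tag{4.6}$$
Its solution satisfies $\kappa\theta=(1/P_k-1/\Lambda)/(P_{k_0}-1)>0$. As $k\downarrow k_*$, we have $\theta\to0$ and $\theta'\to1/\Lambda$. By (4.5), we can fix $k\in(k_*,2k_*)$ so that
$$\theta,\theta'>0,\qquad\theta+\theta'<1,\qquad\kappa\theta R_{k_0}\le\tfrac14\theta'R. \tag{4.7}$$

By (4.3), Lemma 4.1 applies to this $k$ and $z$. Translate $F$ and $\psi$ so that $b$ is interior to $\{\psi'=0\}$ and $F(b)<\psi(b)$. Since $\Delta(k_1)\ne0$, there is $\xi\in\mathbb C$ with
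$$F(x)=-\operatorname{Re}\big(\xi\Delta(k_1)e^{-zx}\big).$$
All choices so far are independent of the small parameter $\varepsilon>0$ introduced next.

*Step 4: regimes 1, 2 and 3.* Let $j^+$ be the successor of $j$ in the cycle $1\to2\to3\to1$. Define
$$v_j=\kappa\Phi+\varepsilon\operatorname{Re}(\xi\,\mathrm e_j\Phi_{k_1}),$$
$$\rho_j=\frac1{a_-(u_0)(k_0+\zeta)},\qquad\theta_{jj^+}=\frac\zeta{k_0+\zeta},\qquad\theta_{j4}=\frac{\kappa k_0+\varepsilon\operatorname{Re}(\xi\,\mathrm e_jk_1)}{k_0+\zeta}.$$
For small $\varepsilon$ the two weights are positive and sum to less than one. Equation (4.4) and the definition of $k_1$ give
$$(k_0+\zeta)^{-1}\mathcal Lv_j-v_j+\theta_{jj^+}v_{j^+}+\theta_{j4}v_4=0 .$$
For small $\varepsilon$, (4.4) and (4.5) also give $v_j'>c$ and $v_j''\le-\nu v_j'/2$ on $[0,\infty)$. By (4.2), the expression (2.5) vanishes identically in these regimes.

*Step 5: regime 0.* From now on let $(\theta,\theta')$ solve the following perturbation of (4.6):
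$$\begin{aligned}\big[\Lambda\kappa+\varepsilon(\Lambda\operatorname{Re}\xi+\psi(b))\big]\theta+\Lambda\theta'&=1,\\ \big[\kappa P_{k_0}+\varepsilon\operatorname{Re}(\xi P_{k_1})\big]\theta+\theta'&=1/P_k.\end{aligned} \tag{4.8}$$
For small $\varepsilon$, (4.7) persists with $1/2$ in place of $1/4$. Put $\rho_0=1/(ka_-(u_0))$, $\theta_{03}=\theta$, $\theta_{04}=\theta'$, and
$$\tilde\psi(x)=\psi(x\vee b),\qquad v_0=C+\varepsilon\theta\,[\tilde\psi-\psi(b)].$$
Then $v_0'\ge c$, and $v_0'$ is Lipschitz because $\psi'(b)=0$. Both $\psi'$ and $\psi''$ are $O(e^{-\gamma x})$ with $\gamma>1$. So for small $\varepsilon$, (4.2) applies to $v_0$ a.e., and $v_0'\le2c$.

In regime 0 the expression (2.5) is therefore $s_0=k^{-1}\mathcal Lv_0-v_0+\theta v_3+\theta'v_4$. Note that $k^{-1}\mathcal LC-C=-1+e^{-x}/P_k$. The equations (4.8) cancel the constants and the multiples of $e^{-x}$, leaving
$$s_0=\kappa\theta R_{k_0}-\theta'R+\varepsilon\theta\big[k^{-1}\mathcal L\tilde\psi-\tilde\psi+F+\operatorname{Re}(\xi R_{k_1})\big]. \tag{4.9}$$

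On $[b,\infty)$ the functions $R$, $R_{k_0}$ and $R_{k_1}$ vanish. By (4.1), $s_0\le0$ there, with equality where $v_0'>c$.

On $[0,b]$ we have $v_0'=c$ and
$$s_0\le-\tfrac12\theta'R+\varepsilon\theta\big[F+\operatorname{Re}(\xi R_{k_1})-\psi(b)\big].$$
The bracket does not depend on $\varepsilon$ and is negative near $b$. On the rest of $[0,b]$, $R$ is bounded away from zero. Hence $s_0\le0$ for small $\varepsilon$.

*Step 6: verification.* In regime 4 the expression (2.5) is $s_4=\rho_4H_+[v_4]-v_4+v_0/2$. It vanishes on $[0,b]$, because $v_0=C$ there. For $x>b$,
$$s_4'=-(\rho_4m_++1)c+v_0'/2<0 .$$
Thus Lemma 2.1 applies, with retention $u_0$ in regimes $0,\dots,3$ and the retention (2.4) in regime 4. Hence $v=V$.

The form of $D_0$ and the periodicity statements follow from Lemma 4.1 and (4.9). The transitions $4\to0\to3\to1\to2\to4$ all have positive rates, so the chain is irreducible. $\Box$

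Theorems 3.2 and 4.2 together give the exact criterion.

**Corollary 4.3.** *Fix $r$, $\lambda$, $U$ and the treaty. For a family of claim laws, the following are equivalent.*

1. *No two laws in the family have indices of strictly opposite signs.*
2. *In every model with laws from the family, each regime has exactly one band, which is a half-line.*
3. *Every irreducible five-regime model with laws from the family has finitely many bands.*

**Example 4.4.** Take proportional reinsurance, $\lambda=1$, $U=[u_0,1]$, and exponential claims with mean $\vartheta$. Then $\mu(u)-a(u)=u\vartheta(1-u\vartheta)$, so the index has the sign of $1-u_0\vartheta$.

If $u_0=0$, as in Example 5.1 of Jin, Yin and Zhu, every such model has one barrier per regime. For every $u_0>0$, some five-regime model has infinitely many bands. With $u_0=1/2$, claim means $1$ and $3$ suffice.

## 5 A Lower Bound for the Numerical Algorithm

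The chain of Jin, Yin and Zhu lives on $\{0,h,\dots,B+h\}$. It stops at $0$ and is reflected without reward from $B+h$ to $B$. At any other node it either pays, earning $hc(x)$ and moving instantly to $x-h$, or takes a discounted diffusion step with a retention $u$.

Let $\nabla^\pm$ be the one-sided difference quotients. The payoff $\phi$ of a stationary policy satisfies $\phi_\ell(0)=0$, $\phi_\ell(B+h)=\phi_\ell(B)$, and $\nabla^-\phi_\ell=c$ at paying nodes. At the other nodes,
$$S^{h,u}_\ell\phi:=\beta_\ell\{\mu_\ell(u)\nabla^+\phi_\ell+a_\ell(u)\nabla^+\nabla^-\phi_\ell\}+\sum_jq_{\ell j}\phi_j-r_h\phi_\ell=0 .$$
Here $r_h=(e^{r\Delta t}-1)(1-r\Delta t)/\Delta t$, where $\Delta t$ is their interpolation interval. When $u_0>0$, we have $r_h=r+O(h^2)$ uniformly.

We use the usual comparison principle. Suppose that a grid function satisfies $\phi(0)\ge0$, $\phi(B+h)\ge\phi(B)$, $\nabla^-\phi\ge c$ at paying nodes, and $S^{h,u}\phi\le0$ at the others. Then it dominates the payoff of the policy. Reversing all four inequalities gives a lower bound. Both statements follow by iteration, since at most $B/h+1$ consecutive steps are undiscounted.

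Let $V_B^h$ be the optimal value of the chain. A stationary policy is *$\varsigma$-optimal* if its payoff is at least $V_B^h-\varsigma$ at every state. Its *bands* are the maximal runs of consecutive paying nodes in regime 0.

**Theorem 5.1.** *Fix a model constructed in Theorem 4.2, with its $V$, $\gamma$ and $T$. Build the chain from the same claim laws, with claim and switching rates within $\delta\ge0$ of those of the model. Put $\eta=h+e^{-\lambda B}+\delta$. There is a constant $K$ such that, for all sufficiently small $\eta$:*

1. *$|V_B^h-V|\le K\eta$ on the grid.*
2. *For $\varsigma\ge0$, every $\varsigma$-optimal stationary policy has at least $\dfrac1{\gamma T}\log\dfrac1{\eta+\varsigma}-K$ bands.*
3. *For $K\eta\le\varsigma\le1$, some $\varsigma$-optimal stationary policy has at most $\dfrac1{\gamma T}\log\dfrac1\varsigma+K$ bands.*

**Proof.** Take $\lambda=1$. By construction $V$ is bounded and $|V_\ell'|+|V_\ell''|\le Ke^{-x}$. Let a bar denote the average over $[x-h,x+h]$ with triangular weight. Since $\nabla^+\nabla^-V_\ell=\overline{V_\ell''}$,
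$$S_\ell^{h,u}V=\overline{S^u_\ell V}+O(h+\delta), \tag{5.1}$$
where $S_\ell^u$ refers to the unperturbed model. Also $\nabla^-V_\ell\ge c$. By comparison, $V_B^h\le V+K\eta$.

For an integer $N\ge0$, consider the following policy. In regime 4 it pays within distance $h$ of $D_4$. In regime 0 it pays within distance $h$ of $D_0\cap[0,d+NT]$. Elsewhere it uses the retention of Theorem 4.2. It has at most $N+1$ bands.

At its paying nodes, $\nabla^-V_\ell\le(1+Kh)c$. At its other nodes, (5.1) and periodicity give $S_\ell^{h,u}V\ge-K(\eta+e^{-\gamma NT})$. Also $V_\ell(B+h)-V_\ell(B)\le Khe^{-B}$. Choosing first $K_1$ and then $K_2$ large, we see by comparison that its payoff is at least
$$(1-K_1h)V-K_1e^{x-2B}-K_2(\eta+e^{-\gamma NT}).$$
Letting $N\to\infty$ proves (1). Taking $N=(\gamma T)^{-1}\log(1/\varsigma)+O(1)$ proves (3).

For (2), let $\phi$ be the payoff of a $\varsigma$-optimal policy. Put $\eta'=\eta+\varsigma$ and $f=\phi-V$, so that $|f|\le K\eta'$. Consider any $n\ge1$ with
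$$e^{-\gamma nT}\ge K_3\eta', \tag{5.2}$$
where $K_3$ is a large constant, chosen last. Since $\gamma>1$ and $\eta'\ge e^{-B}$, we have $d+(n+1)T\le B$.

Across the gap of $D_0$ that begins at $d+nT$, the function $V_0-C$ increases by a fixed positive multiple of $e^{-\gamma nT}$. If the policy paid at every node of this gap, $\phi_0-C$ would be nonincreasing there. That would give $e^{-\gamma nT}\le K\eta'$, contrary to (5.2). So the gap contains a nonpaying node.

Since $F(b)<\psi(b)$, there are an interval $I\subset[b,d]$ of positive length and a constant $\kappa_1>0$ such that $S_0^uV\le-\kappa_1e^{-\gamma nT}$ on $I+nT$, for all $u$ and $n$. Suppose that no node of $I+nT$ pays. By (5.1), at each of its nodes other than the first and last,
$$\beta_0\{\mu_-(u)\nabla^+f_0+a_-(u)\nabla^+\nabla^-f_0\}\ge\kappa_1e^{-\gamma nT}-K\eta', \tag{5.3}$$
where $u$ is the retention used there.

Let $x_n$ be the midpoint of $I+nT$. For a large constant $K_4$, independent of $n$, the maximum of $f_0-K_4\eta'(x-x_n)^2$ over the nodes of $I+nT$ is attained at such a node. There the left side of (5.3) is at most $K\eta'$, again contrary to (5.2).

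Thus paying and nonpaying nodes alternate as $n$ runs through the integers satisfying (5.2). Counting these integers proves (2). $\Box$

## 6 Further Remarks

Every $V_\ell$ in Theorem 4.2 is strictly concave. Under a decreasing marginal yield, concavity of a computed value function therefore does not imply a barrier structure. Since $T$ can be small while $b$ is fixed, even a fixed computational interval extending beyond $b$ can contain any number of bands with five regimes.

The infinite pattern uses exactly tuned rates, and the gains from successive bands shrink geometrically. We do not claim that infinitely many bands survive a perturbation. By Theorem 5.1, however, any prescribed number of them appears in the computed policy for an open set of rates, once $h$ is small and $B$ is large. We have not determined whether fewer than five regimes can produce infinitely many bands.

## A Appendix: Proof of Lemma 3.1

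Absorb $\rho$ into $\mu$, $a$ and $m$. If $m=0$ and $\tilde w(0)\le1$, take $v=C$ and $b=0$. Exclude this case from now on.

Since $a\ge a(u_0)>0$, the equation $H[v]=v-g$ expresses $v''$ as a globally Lipschitz function of $(v',v-g)$. For $b\ge0$, solve it on $[0,b]$ with
$$v'(b)=c(b),\qquad v(b)=g(b)+mc(b).$$
Put $w=v'/c$, $y=mv'-v+g$ and $\chi=\tilde w-(1+\lambda m)w$. Then $y(b)=0$ and
$$y'=c\,(mw'+\chi). \tag{A.1}$$
Since $H[v]=\max_u\{(\mu-\lambda a)v'+acw'\}$, wherever $v'\ge0$ we have
$$y=-\hat a\,c\,w'\quad\text{for some }\hat a\in[a(u_0),a(u_1)]. \tag{A.2}$$

If $w\ge0$ and $y\ge0$ on $[x,x+1]\subset[0,b]$, then $w'\le0$ and $y'\le-c(w-\tilde w)$ there. Integration and (A.2) give
$$-a(u_1)w'(x)\ge C(1)[w(x+1)-\tilde w(x)]. \tag{A.3}$$

*Choice of $b$.* If $m>0$, then $b=0$ gives $v(0)>0$. If $m=0$ and $\tilde w(0)>1$, then for small $b>0$ we have $v'<g'$ on $[0,b]$, and again $v(0)>0$.

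Now let $\tilde w$ be constant on $[x_0,\infty)$, with $x_0>0$, and take $b$ large. We have $y'(b)<0$. Moving left from $b$ in $[x_0,b]$, as long as $y\ge0$ we have $w'\le0$, $w\ge1$ and $y'<0$. These inequalities therefore persist down to $x_0$.

By (A.3), $w(x_0+1)\to\infty$ as $b\to\infty$. Hence
$$(v-g)(x_0)=mc(b)-\int_{x_0}^bc\,(w-\tilde w)\,dx\to-\infty .$$
So $v(x_0)<0<v'(x_0)$ for large $b$. At an interior minimum of $v$ we have $H[v]\ge0$, and thus $v\ge g\ge0$. It follows that $v(0)<0$ for large $b$. By continuous dependence, some $b>0$ gives $v(0)=0$. Fix it.

*The function $v$ is nondecreasing.* Suppose that $v'<0$ on a maximal interval $(x_1,x_2)\subset(0,b)$. At $x_2$ we have $v'=0\le v''$, so $v\ge g$. At $x_1$, either $x_1=0$ or $v'=0\ge v''$, so $v\le g$. But $v-g$ is strictly decreasing on the interval, a contradiction.

*The function $w$ is nonincreasing.* We have $y(0)=mv'(0)\ge0$ and $y(b)=0$. Suppose that $y<0$ on a maximal interval $(x_1,x_2)$. At both endpoints $y=w'=0$, so (A.1) gives $\chi(x_1)\le0\le\chi(x_2)$. But $w'>0$ inside by (A.2), so $\chi$ is strictly decreasing there, a contradiction.

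Hence $y\ge0$ and $w'\le0$ on $[0,b]$, and (A.3) gives (3.2).

*Extension.* Since $y\ge0=y(b)$ and $w'(b)=0$, we have $\chi(b)\le0$. Extend $v$ by $v'=c$ on $[b,\infty)$. The extension is $C^2$, with $v''$ Lipschitz. On that half-line $H[v]-v+g=y$, and $y'=c\chi\le0$ because $\chi$ is nonincreasing there. This proves (3.1). Finally, replace $b$ by the first point at which $w=1$. $\Box$
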